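# The Complexity of Online Learning with Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study algorithms that learn in a Reproducing Kernel Hilbert Space (RKHS) by drawing examples and taking inner products of kernel expansions, with unrestricted memory, arithmetic and adaptivity. An online algorithm spends a bounded number of these operations per example. For every capacity function we determine, up to logarithmic factors, the number of operations needed to minimize the regularized least square functional. This gives the optimal online learning rate and the exact range in which it is polynomially worse than the batch rate. The lower bound comes from a theorem on quadratic potentials: conjugate gradients is optimal, up to a constant, among all algorithms that make linear measurements of the operator.

## 1 Introduction

Let examples $(x_t,y_t)$ be drawn independently from a probability measure $\rho$, and let $f_\lambda^*$ minimize over an RKHS $\mathscr H_K$ the functional

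$$V_\lambda(f)=\int (f(x)-y)^2d\rho+\lambda\|f\|_K^2 .$$

In [Smale and Yao 2006] this minimizer is approximated by the recursion

$$f_{t+1}=f_t-\gamma_t\big((f_t(x_t)-y_t)K_{x_t}+\lambda f_t\big), \tag{1}$$

and the resulting bound is compared with that of batch learning. Many refinements of (1) have since narrowed the gap. We ask how much of it is forced on *every* online algorithm.

One must first say what (1) economizes. It is not memory, since $f_t$ is an expansion over all past inputs. The recursion asks for a single number $f_t(x_t)$ per example, whereas the batch solution asks for the whole Gram matrix. We therefore count such numbers and allow everything else for free.

Let $N(\mu)$ bound the effective dimension at scale $\mu$, in the sense of (3) below. A batch learner minimizes $V_\lambda$ to accuracy $\epsilon$ with about $N(\lambda)/\epsilon$ examples. We prove that the number of operations required is, up to logarithms,

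$$\frac{N(\lambda)}{\epsilon}+\Psi(\lambda),\qquad \Psi(\lambda)=\sup_{\mu\ge\lambda}N(\mu)\min\Big\{N(\mu),\sqrt{\mu/\lambda}\Big\}. \tag{2}$$

For example, take $N(\mu)=\mu^{-1/4}$ for small $\mu$ and a noiseless target in the unit ball of $\mathscr H_K$. The squared error of batch learning decays like $t^{-4}$. Gradient methods with predetermined coefficients cannot beat $t^{-2}$. The best online rate turns out to be $t^{-3}$.

The main work is the lower bound. Its tool is an integration by parts identity in which each measurement, however it is chosen, uses up exactly one dimension.

The paper is arranged as follows. Section 2 defines the cost of an algorithm and states Theorems A and B, on the complexity (2) and on learning rates. Section 3 states Theorem C for quadratic potentials and derives Theorems A and B. Section 4 proves Theorem C, and Section 5 constructs the matching algorithm. Section 6 compares the results with earlier work, and Section 7 treats the linear kernel. Two appendices contain the auxiliary estimates.

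### 1.1 Notation

A *problem* is a pair $(K,\rho)$. Here $K$ is a Mercer kernel on a closed subset $X$ of a Euclidean space, with $C_K^2=\sup_xK(x,x)<\infty$, and $\rho$ is a probability measure on $X\times\mathbb R$ with $\int y^2d\rho<\infty$. We write $K_x=K(x,\cdot)$, $f_\rho$ for the regression function, $\|\cdot\|_\rho$ for the norm of $\mathscr L^2_{\rho_X}$, and $\sigma_\rho^2=\int(y-f_\rho(x))^2d\rho$.

The integral operator $L_K$ acts on $\mathscr H_K$ as $\mathbb E[K_x\otimes K_x]$, and $f_\lambda^*=(L_K+\lambda I)^{-1}L_Kf_\rho$. Put

$$\|f\|_\lambda^2=\langle (L_K+\lambda I)f,f\rangle_K=\|f\|_\rho^2+\lambda\|f\|_K^2 ,$$

so that $V_\lambda(f)-V_\lambda(f^*_\lambda)=\|f-f_\lambda^*\|_\lambda^2$. Inequalities between operators refer to quadratic forms. The letters $c,C$ denote positive constants, absolute unless stated otherwise, whose values may change.

## 2 The Cost of Learning in RKHS

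**Definition 2.1.** A *kernel algorithm of cost $t$* performs at most $t$ operations of the following kinds:

1) draw a new example $(x_i,y_i)$ from $\rho$ and read $y_i$;

2) choose coefficients $(a_i),(b_i)$ for the examples drawn so far and read $\langle\sum a_iK_{x_i},\sum b_iK_{x_i}\rangle_K$.

It then outputs the coefficients of a function $f=\sum a_iK_{x_i}$. Each choice is an arbitrary Borel function of a random seed and of all the numbers read. The algorithm has no other access to $K$ or to the $x_i$.

A value $f(x_i)=\langle f,K_{x_i}\rangle_K$ costs one operation, so $t$ steps of (1) from $f_1=0$ cost $2t$. The cost stays $O(t)$ if one adds averaging, momentum, steps chosen from observed residuals or gradient norms, or the replay of a few old examples per step. We call an algorithm *online* if its cost per example is bounded. The best online error after $t$ examples is then the best error at cost $O(t)$.

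A *capacity function* is a map $N:(0,\infty)\to(0,\infty)$ such that $N(\mu)$ is nonincreasing and $\mu N(\mu)$ is nondecreasing.

**Capacity Condition.** A problem *has capacity $N$* if, for all $\mu>0$ and almost all $x$,

$$\langle (L_K+\mu I)^{-1}K_x,K_x\rangle_K\le N(\mu). \tag{3}$$

The left side of (3) has both monotonicity properties, so they are no restriction. Define $\Psi$ by (2). If $N(\lambda)\ge1$, then $N(\lambda)\le\Psi(\lambda)\le N(\lambda)^2$.

**Theorem A.** *Let $N$ be a capacity function, let $N(\lambda)\ge1$ and $0<\epsilon\le1/64$. Let $T$ be the least cost of a kernel algorithm which, on every problem with capacity $N$ and $\int y^2d\rho\le1$, achieves $V_\lambda(f)-V_\lambda(f_\lambda^*)\le\epsilon$ with probability at least $3/4$. Then*

$$c\Big(\frac{N(\lambda)}\epsilon+\Psi(\lambda)\Big)\le T\le C\Big(\frac{N(\lambda)}\epsilon+\Psi(\lambda)\Big)\log^6\frac{\Psi(\lambda)}\epsilon .$$

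*Remark 2.2.* If one assumes only $C_K\le1$, then $N(\mu)=1/\mu$ and $\Psi(\lambda)=N(\lambda)$. At the other extreme, let $N(\mu)$ grow like a power of $\log(1/\mu)$. Taking $\mu=\sqrt\lambda$ shows that $\Psi(\lambda)$ has order $N(\lambda)^2$ as $\lambda\to0$, the cost of a full Gram matrix.

For $0<s\le1$ put $N_s(\mu)=\min\{\mu^{-s},\mu^{-1}\}$. After rescaling the kernel, this covers the Sobolev space of order $m>n/2$ on a cube in $\mathbb R^n$ when $\rho_X$ has a density bounded below, with $s=n/2m$. For $\lambda\le1$,

$$\Psi(\lambda)=\max\{\lambda^{-s},\lambda^{-2s/(1+2s)}\}. \tag{4}$$

Indeed, the supremum in (2) is attained at $\mu=\lambda$ if $s\ge1/2$, and at $\mu=\lambda^{1/(1+2s)}$ otherwise.

For $0<r\le1$ and $0\le\sigma\le1$, let $\mathscr P(s,r,\sigma)$ consist of the problems with capacity $N_s$ and

$$C_K\le1,\qquad \|L_K^{-r}f_\rho\|_\rho\le1,\qquad \sigma_\rho\le\sigma .$$

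Let $e(t)$ be the infimum of the numbers $e$ such that some kernel algorithm of cost $t$ achieves $\|f-f_\rho\|^2_\rho\le e$, with probability at least $3/4$, on every problem in this class.

**Theorem B.** *Put*

$$\phi(t)=\Big(\frac{\sigma^2}{t}\Big)^{\frac{2r}{2r+s}}+t^{-2r/s}+t^{-r(2+1/s)} .$$

*For all $t\ge2$, with constants depending only on $r$ and $s$,*

$$c\,\phi(t)\le e(t)\le C\,\phi(t/\log^6t).$$

*Remark 2.3.* The first two terms of $\phi$ form the batch rate (see Section 6). The third is the price of being online. For $\sigma=0$ it dominates by a power of $t$ exactly when $s<1/2$. For fixed $\sigma>0$ it does so exactly when

$$2r<\frac{s(1-2s)}{1+2s}.$$

In all other cases online learning matches batch learning up to logarithms.

Both upper bounds follow from the next result, which splits the error into an initial error and a sample error. It is proved in Section 5.

**Proposition 2.4.** *Let $N(\lambda)\ge1$, $n\in\mathbb N$, $\delta,\eta\in(0,1]$ and $\ell=\log\big(2\Psi(\lambda)/(\delta\eta)\big)$. There is a kernel algorithm of cost at most $C(\ell^2n+\ell^6\Psi(\lambda))$ such that, on every problem with capacity $N$, with probability at least $1-\delta$,*

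$$\|f-f_\lambda^*\|_\lambda\le\eta\|f_\rho\|_\rho+\sqrt{\frac{32N(\lambda)\mathscr E}{\delta n}},\qquad \mathscr E=\int(f_\lambda^*(x)-y)^2d\rho .$$

*It draws at most $n+C\ell^3N(\lambda)$ examples.*

*Remark 2.5.* This algorithm revisits old examples. Our lower bounds apply also to algorithms that never do so, but we do not claim that they are sharp for that smaller class.

## 3 Quadratic Potentials in Hilbert Spaces

Let $W=\mathbb R^d$ and $0<\alpha\le1$, and consider

$$V(w)=\tfrac12\langle Aw,w\rangle+\langle B,w\rangle,\qquad \operatorname{grad}V(w)=Aw+B ,$$

where $A$ is symmetric and $\alpha I\le A\le I$. The vector $B$ is given and $A$ is unknown. A *measurement* returns the exact value of $\operatorname{tr}(EA)$ for a chosen symmetric matrix $E$. As before, the choices may be randomized and may depend on all earlier answers.

**Theorem C.** *Suppose an algorithm makes at most $q$ measurements and, for every such $A$ and $B$, returns with probability at least $1/2$ a point $w$ with $\|Aw+B\|\le\frac12\|B\|$. Then*

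$$q+d\ \ge\ c\,d\min\{d,\alpha^{-1/2}\}.$$

*Remark 3.1.* A product $Aw$ takes $d$ measurements. The residual minimizing form of conjugate gradients halves the gradient within $C\min\{d,\alpha^{-1/2}\}$ products. So Theorem C is sharp up to the constant.

The following lemma turns a learner into such an algorithm. Fix $\mu,\tau>0$ and suppose $d\le N(\mu)$. For $\alpha I\le A\le I$ and $\|B\|=1$, define the problem $P(A,B)$ by

$$K(x,x')=\langle x,x'\rangle,\qquad x=\sqrt\mu A^{1/2}g,\qquad y=-\tau\langle g,B\rangle .$$

Here $g$ is uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$, and $X$ is the ball of radius $\sqrt{\mu d}$.

**Lemma 3.2.** *(1) The problem $P(A,B)$ has capacity $N$, and*

$$C_K^2=\mu d,\quad \sigma_\rho=0,\quad \|f_\rho\|_\rho=\tau,\quad \|L_K^{-r}f_\rho\|_\rho\le\frac{\tau}{(\alpha\mu)^{r}},\quad \|f_\rho\|_K^2\le\frac{\tau^2}{\alpha\mu}.$$

*(2) If a kernel algorithm of cost $t$ achieves $\|f-f_\rho\|_\rho\le\tau/2$ with probability at least $1/2$ on every $P(A,B)$, then $t+d\ge c\,d\min\{d,\alpha^{-1/2}\}$.*

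*Proof.* (1) Identify $\mathscr H_K$ with $\mathbb R^d$. Since $\mathbb E[gg^T]=I$, we have $L_K=\mu A$. For $\nu>0$,

$$\langle(\mu A+\nu I)^{-1}x,x\rangle\le\frac{d\mu}{\mu+\nu}\le N(\mu)\min\{1,\mu/\nu\}\le N(\nu). \tag{5}$$

The other claims hold because $y$ is a linear function of $x$ and $L_K\ge\alpha\mu I$ on $\mathscr H_K$.

(2) By scaling, it suffices to solve the problem of Theorem C for $\|B\|=1$. We simulate the learner by drawing the $g_i$ ourselves, so that the labels are known. An inner product equals $\mu\langle A\sum a_ig_i,\sum b_ig_i\rangle$, which is one measurement. If the output is $f=\sum a_iK_{x_i}$, return $w=(\mu/\tau)\sum a_ig_i$. Then $f(x)-f_\rho(x)=\tau\langle g,Aw+B\rangle$, whence $\|f-f_\rho\|_\rho=\tau\|Aw+B\|$. Apply Theorem C. □

*Proof.* **(Theorem A.)** For the upper bound, use Proposition 2.4 with $\delta=1/4$, $\eta=\sqrt\epsilon/2$ and $n=\lceil512N(\lambda)/\epsilon\rceil$. Note that $\|f_\rho\|_\rho\le1$ and $\mathscr E\le V_\lambda(0)\le1$.

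For the lower bound, first apply Lemma B.2 with $\mu=\lambda$, $d=\lfloor N(\lambda)\rfloor$, $\tau^2=32\epsilon$ and $\sigma^2=1/2$. These problems have $\int y^2d\rho\le1$ and $f_\lambda^*=f_\rho/2$. If $100T\le d/(64\epsilon)$, then on one of them $\|f-f^*_\lambda\|_\rho^2\ge\tau^2/16>\epsilon$ with probability greater than $1/4$. Hence

$$T\ge cN(\lambda)/\epsilon. \tag{6}$$

Now fix $\mu\ge\lambda$. If $N(\mu)<1$ or $\mu<8\lambda$, the corresponding term of the supremum in (2) is at most $\sqrt8N(\lambda)\le CT$. Otherwise take $d=\lfloor N(\mu)\rfloor$, $\alpha=8\lambda/\mu$ and $\tau=1$ in Lemma 3.2. Then $V_\lambda(f_\lambda^*)\le V_\lambda(f_\rho)\le1/8$, so a successful output has $\|f-f_\rho\|_\rho^2\le V_\lambda(f)\le1/4$. Therefore

$$T+d\ge cN(\mu)\min\{N(\mu),\sqrt{\mu/\lambda}\}.$$

By (6), $d\le N(\lambda)\le CT$. Taking the supremum over $\mu$ gives $T\ge c\Psi(\lambda)$. □

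*Proof.* **(Theorem B.)** For the lower bound we use problems with $\mu=d^{-1/s}$, so that $N_s(\mu)=d$ and $\mu d\le1$. In Lemma B.2 take $\tau=\mu^r$ and

$$d=\big\lceil\min\{100t,(100t/\sigma^2)^{s/(2r+s)}\}\big\rceil .$$

This gives $e(t)\ge d^{-2r/s}/4$, which accounts for the first two terms of $\phi$.

In Lemma 3.2 take $d=\lceil C\sqrt t\,\rceil$, $\alpha=d^{-2}$ and $\tau=(\alpha\mu)^r=d^{-r(2+1/s)}$. The problems $P(A,B)$ belong to $\mathscr P(s,r,\sigma)$, and for large $C$ the inequality $t+d\ge cd^2$ fails. Thus $e(t)\ge\tau^2/4$, which is the third term.

For the upper bound, given $n\ge1$ put

$$\lambda=\max\{(\sigma^2/n)^{1/(2r+s)},\ n^{-1/s},\ n^{-1-1/(2s)}\}\le1 .$$

By (4), $N_s(\lambda)\le\Psi(\lambda)\le n$. Also $N_s(\lambda)\sigma^2/n\le\lambda^{2r}\le\phi(n)$. The approximation bound $\|f_\lambda^*-f_\rho\|_\rho\le\lambda^r\|L_K^{-r}f_\rho\|_\rho$, valid for $0<r\le1$ [Smale and Zhou 2005], gives $\mathscr E\le\sigma^2+\lambda^{2r}$. Since $\|f_\rho\|_\rho\le1$, Proposition 2.4 with $\delta=1/4$ and $\eta=\lambda^r$ yields $\|f-f_\rho\|_\rho\le18\lambda^r$ at cost $Cn\log^6(2n)$. Take $n=\lfloor ct/\log^6t\rfloor$, and output $f=0$ if this is zero. □

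## 4 Proof of Theorem C

We shall use a random matrix whose density is constant except very near the boundary of its support. The gradient of this density involves only extreme eigenvectors, and an algorithm as in Theorem C can locate them. The following identity shows that this is impossible until a fixed fraction of all dimensions has been measured. It adapts the integration by parts of [Stein 1981] to adaptive measurements.

We regard algorithms as defined on all inputs, extending their rules arbitrarily within the allowed number of measurements.

**Lemma 4.1.** *Let $S$ have a compactly supported Lipschitz density $\pi$ on a Euclidean space of dimension $D$. Let a deterministic algorithm make at most $q\le D$ adaptive measurements $\langle E,S\rangle$. There is a random point $\bar S$ in the convex hull of the support of $\pi$ such that, almost surely, each measurement made has the same value on $\bar S$ as on $S$, and*

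$$\mathbb E\langle-\nabla\log\pi(S),\,S-\bar S\rangle=D-q .$$

*Proof.* Orthonormalize the measurements, inserting a new direction whenever one is redundant or missing, and then complete them to a basis. We obtain orthonormal vectors $E_1,\dots,E_D$ and coordinates $z_i=\langle E_i,S\rangle$, where $E_i$ is a Borel function of $z_1,\dots,z_{\min\{i-1,q\}}$. The original measurements lie in the span of $E_1,\dots,E_q$.

The map $S\mapsto z$ is a norm preserving Borel bijection onto $\mathbb R^D$, with inverse $S(z)=\sum z_iE_i(z)$. By successive conditioning it sends the standard Gaussian measure to the standard Gaussian measure. The Gaussian density depends only on the norm, so the map also preserves Lebesgue measure. Hence $z$ has density $\pi(S(z))$.

Let $\bar S$ and $\bar z_i$ be the conditional expectations of $S$ and $z_i$ given $z_1,\dots,z_q$. Then

$$S-\bar S=\sum_{i>q}(z_i-\bar z_i)E_i ,$$

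which gives the first assertion. For fixed $z_1,\dots,z_q$, the map $S(z)$ is affine in the remaining coordinates. Moreover $\nabla\pi$ exists almost everywhere, is bounded, and vanishes almost everywhere on $\{\pi=0\}$. The expectation in question therefore equals

$$-\sum_{i>q}\int(z_i-\bar z_i)\,\frac{\partial}{\partial z_i}\big[\pi(S(z))\big]\,dz .$$

Since $\bar z_i$ does not depend on $z_i$, integration by parts shows that each index contributes $1$. □

Next we pass from small gradients to accurate solutions without losing a logarithm.

**Lemma 4.2.** *Assume the hypothesis of Theorem C. Let $d'<d$, $12\alpha\le\mu\le1$ and $0<\epsilon\le1/4$. There is an algorithm which, given $h\in\mathbb R^{d'}$, makes at most $R(q+d)$ measurements of a symmetric matrix $M$ and returns $a\in\mathbb R^{d'}$ with the following property. If $\mu I\le M\le3I$ and $\langle M^{-1}h,h\rangle\le\mu$, then*

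$$\|a-M^{-1}h\|\le8\epsilon$$

*with probability at least $1-\epsilon$. The integer $R$ depends only on $\epsilon$.*

*Proof.* We first amplify the given algorithm. Start at $w=0$. In each round, run it with $Aw+B$ in place of $B$ to get $w'$, and measure $Aw'$. Replace $w$ by $w+w'$ if this at least halves the gradient. A round takes at most $q+d$ measurements and succeeds with conditional probability at least $1/2$. So after $R=R(\epsilon)$ rounds, $\|Aw+B\|\le\epsilon\|B\|$ with probability at least $1-\epsilon$.

Now consider the bordered matrix

$$\tilde A=\begin{pmatrix}M&-h\\-h^T&4\mu\end{pmatrix}.$$

For $u\in\mathbb R^{d'}$ and $\theta\in\mathbb R$,

$$|2\theta\langle h,u\rangle|\le2|\theta|\sqrt{\mu\langle Mu,u\rangle}\le\tfrac12\langle Mu,u\rangle+2\mu\theta^2 .$$

Hence $(\mu/2)I\le\tilde A\le6I$. Let $A$ be $\tilde A/6$, extended to $\mathbb R^d$ by an identity block. Then $\alpha I\le A\le I$, and a measurement of $A$ requires one measurement of $M$.

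Apply the amplified algorithm with $B=-e_{d'+1}$. Dividing its output by $6$ and discarding the extra coordinates, we obtain, with probability at least $1-\epsilon$, a pair $(u,\theta)$ such that

$$\zeta=Mu-\theta h\ \text{ has }\ \|\zeta\|\le\epsilon,\qquad 4\mu\theta-\langle h,u\rangle\ge1-\epsilon .$$

Substitute $u=\theta M^{-1}h+M^{-1}\zeta$ in the last inequality. Since $\|M^{-1}h\|^2\le\langle M^{-1}h,h\rangle/\mu\le1$, we get

$$\theta\big(4\mu-\langle M^{-1}h,h\rangle\big)\ge1-2\epsilon\ge\tfrac12 .$$

The bracket lies in $[3\mu,4\mu]$, so $\theta\ge1/(8\mu)$. Thus $a=u/\theta$ satisfies $\|a-M^{-1}h\|=\|M^{-1}\zeta\|/\theta\le8\epsilon$. (On runs with $\theta\le0$, return $a=0$.) □

*Proof.* **(Theorem C.)** Fix the constants $\beta=1/24$ and $\epsilon=\beta^6/2056$. Put

$$k=\min\big\{d-1,\ \lfloor\beta/\sqrt{12\alpha}\rfloor\big\}.$$

If $k=0$, then $\min\{d,\alpha^{-1/2}\}$ is bounded by a constant and there is nothing to prove. Otherwise $k\ge c\min\{d,\alpha^{-1/2}\}$. Set

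$$p=\Big\lfloor\frac{d-1}k\Big\rfloor,\qquad m=\frac{k(k+1)}2,\qquad \mu=\frac{\beta^2}m .$$

Then $12\alpha\le\mu\le1$ and $pm\ge dk/8$.

*Step 1: the random matrix.* Let $S$ be block diagonal, with independent symmetric $k\times k$ blocks $S_1,\dots,S_p$. It lies in a space of dimension $D=pm$, equipped with the trace inner product. Let $\xi_j^\pm$ be the largest eigenvalue of $\pm S_j$. We give $S_j$ the density proportional to

$$\psi(\xi_j^+)\,\psi(\xi_j^-),\qquad \psi(\xi)=\min\Big\{1,\frac{(1-\xi)_+}{\mu}\Big\}^2 . \tag{7}$$

The density $\pi$ of $S$ is Lipschitz and is supported on the operator norm ball $\{\|S\|\le1\}$.

Almost surely the eigenvalues of each block are simple. Let $v_j^\pm$ be a unit eigenvector of $\pm S_j$ for $\xi_j^\pm$. Put $\omega_j^\pm=-\psi'(\xi_j^\pm)/\psi(\xi_j^\pm)\ge0$. The $j$th block of $-\nabla\log\pi(S)$ is

$$\omega_j^+\,v_j^+(v_j^+)^T-\omega_j^-\,v_j^-(v_j^-)^T. \tag{8}$$

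Let $H_j^\pm$ be the sum of $(1-\xi)^{-1}$ over the other $k-1$ eigenvalues $\xi$ of $\pm S_j$. By Lemma A.1, for each block and each sign,

$$\mathbb E\,\omega\le m,\qquad \mathbb E\,\omega^2\le\frac{4m^2}{\beta^2},\qquad \mathbb E H\le m,\qquad \mathbb E[\omega H]\le\frac{m^2}2 . \tag{9}$$

*Step 2: an algorithm that measures $S$.* Draw a standard Gaussian vector $g\in\mathbb R^{pk}$, independent of $S$. For each sign put $M^\pm=(1+\mu)I\mp S$, so that $\mu I\le M^\pm\le3I$. By (9),

$$\mathbb E\langle (M^\pm)^{-1}g,g\rangle\le p(\mu^{-1}+m)\le2p/\mu .$$

By Markov's inequality, $h=\mu\sqrt{\epsilon/(2p)}\,g$ satisfies $\langle(M^\pm)^{-1}h,h\rangle\le\mu$ with probability at least $1-\epsilon$. Run the algorithm of Lemma 4.2 on $M^\pm$ and $h$, and rescale its output. Writing $u^\pm=(M^\pm)^{-1}g$, we obtain vectors $a^\pm$ such that, for each sign,

$$\mathbf{Prob}\{\mu^2\|a^\pm-u^\pm\|^2\le128\,\epsilon p\}\ge1-2\epsilon. \tag{10}$$

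Finally, measure all coordinates of $Sa^+$ and $Sa^-$. The total number of measurements is at most

$$q'=2R(q+d)+2d .$$

It suffices to prove $q'\ge pm/2$, and we may assume $q'\le pm$.

*Step 3: the identity.* Fix $g$ and the other random choices of this algorithm, and apply Lemma 4.1. A subscript $j$ on a vector denotes its part in block $j$. The last measurements give $(S_j-\bar S_j)a_j^\pm=0$, and we have $\|S_j-\bar S_j\|\le2$. Therefore

$$|\langle(S_j-\bar S_j)v_j^\pm,v_j^\pm\rangle|\le2\Delta_j^\pm,\qquad \Delta_j^\pm=\operatorname{dist}(v_j^\pm,\mathbb Ra_j^\pm)\le1 .$$

Using (8), and then averaging over the random choices, we obtain

$$pm-q'\le2\sum_\pm\sum_{j=1}^p\mathbb E[\omega_j^\pm\Delta_j^\pm]. \tag{11}$$

*Step 4: the eigenvectors have been found.* Fix a sign and omit it. If $\omega_j>0$, then $\xi_j\ge1-\mu$, so $M_jv_j=\theta_jv_j$ with $\mu\le\theta_j\le2\mu$. Write

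$$u_j=\frac{\gamma_j}{\theta_j}v_j+u_j^\perp,\qquad \gamma_j=\langle g_j,v_j\rangle .$$

Given $S$, the variable $\gamma_j$ is standard normal. Also $\mathbb E[\|u_j^\perp\|^2\mid S]$ is the sum of $(1+\mu-\xi)^{-2}$ over the other eigenvalues, so $\mathbb E[\|u_j^\perp\|\mid S]\le H_j$. Comparing $v_j$ with $(\theta_j/\gamma_j)a_j$ gives, on $\{\omega_j>0\}$,

$$\Delta_j\le\mathbf 1\{|\gamma_j|\le\beta\}+\frac{2\mu}\beta\|u_j^\perp\|+\kappa_j,\qquad \kappa_j=\min\Big\{1,\frac{2\mu}\beta\|a_j-u_j\|\Big\}.$$

Multiply by $\omega_j$ and take expectations. By (9), the first term contributes at most $\beta m$, and the second at most $\mu m^2/\beta=\beta m$. For the third, (10) gives

$$\mathbb E\sum_j\kappa_j^2\le2\epsilon p+\frac{512\,\epsilon p}{\beta^2}\le\frac{514\,\epsilon p}{\beta^2}.$$

By the Cauchy–Schwarz inequality and (9),

$$\mathbb E\sum_j\omega_j\kappa_j\le\Big(\frac{4pm^2}{\beta^2}\cdot\frac{514\,\epsilon p}{\beta^2}\Big)^{1/2}=\beta pm .$$

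Thus $\sum_j\mathbb E[\omega_j\Delta_j]\le3\beta pm$ for each sign. By (11), $pm-q'\le12\beta pm=pm/2$. Hence $2R(q+d)+2d\ge dk/16$, where $R$ is an absolute constant. □

## 5 A Multilevel Algorithm

We solve the batch equations approximately by recursive preconditioning. The coarsest level inverts a small Gram matrix. Each finer level divides the regularization by four and calls the previous level twice. Its quadratic polynomial is the one used in multilevel iterations [Axelsson and Vassilevski 1989] and in the scaled Newton iteration of [Pan and Schreiber 1991].

*Proof.* **(Proposition 2.4.)** Write $\Psi=\Psi(\lambda)$, $\mu_j=4^j\lambda$ and $N_j=\max\{N(\mu_j),1\}$. Let $J$ be the least $j\ge1$ with $N(\mu_j)\le2^j$. For $1\le j<J$, definition (2) gives $4^j<2^jN_j\le\Psi$. Also $1\le N_0\le\Psi$. Consequently

$$N_J^2\le4^J\le4\Psi,\qquad 2^jN_j\le4\Psi\quad(0\le j\le J). \tag{12}$$

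*Samples.* Put $\beta=1/(J+2)$ and $\gamma=(1+\beta)/(1-\beta)=1+2/(J+1)$. Define

$$n_j=\big\lceil3\beta^{-2}N_j\log\big(32(J+1)N_j/\delta\big)\big\rceil ,$$

and increase $n_0$ to $n$ if it is smaller. Draw $n_0=\max_jn_j$ examples and set

$$A_j=\frac1{n_j}\sum_{i\le n_j}K_{x_i}\otimes K_{x_i}+\mu_jI .$$

Applying $A_j$ to a kernel expansion costs $n_j$ operations. By Lemma B.1, with probability at least $1-\delta/2$,

$$(1-\beta)(L_K+\mu_jI)\le A_j\le(1+\beta)(L_K+\mu_jI)\qquad(0\le j\le J). \tag{13}$$

Assume (13). It implies $A_j\le\gamma A_{j+1}$ and $A_{j+1}\le4\gamma A_j$.

*The preconditioner.* Put $\chi_J=1$ and $\chi_j=\gamma^2\chi_{j+1}+1$. Then $\chi_0\le(J+1)\gamma^{2J}\le e^4(J+1)$. We construct self-adjoint operators $Z_j$ with

$$A_j^{-1}\le Z_j\le\chi_jA_j^{-1}. \tag{14}$$

Let $Z_J=A_J^{-1}$. Read the Gram matrix $\mathbf K$ of the first $n_J$ inputs once. After that, applying $Z_J$ costs $n_J$ operations, because

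$$A_J^{-1}f=\mu_J^{-1}\Big(f-\sum_{i\le n_J}b_iK_{x_i}\Big),\qquad (\mathbf K+n_J\mu_JI)b=(f(x_i))_{i\le n_J}.$$

Given $Z_{j+1}$, put $Y=4\gamma Z_{j+1}$ and $\kappa=4\gamma^2\chi_{j+1}$, and define

$$Z_j=\kappa^{-1}\big((\kappa+1)Y-YA_jY\big).$$

By (14) for $j+1$, the spectrum of $U=A_j^{1/2}YA_j^{1/2}$ lies in $[1,\kappa]$. Hence the spectrum of

$$A_j^{1/2}Z_jA_j^{1/2}=\kappa^{-1}U\big((\kappa+1)I-U\big)$$

lies in $[1,(\kappa+1)^2/(4\kappa)]$. Since $(\kappa+1)^2/(4\kappa)\le\kappa/4+1=\chi_j$, this proves (14).

One application of $Z_j$ uses two of $Z_{j+1}$ and one of $A_j$. So applying $Z_0$ costs $\sum_j2^jn_j$.

*The iteration.* Let $h=n_0^{-1}\sum_{i\le n_0}y_iK_{x_i}$, so that $\hat f=A_0^{-1}h$ is the batch solution. Starting from $f=0$, perform $\lceil\chi_0\log(2/\eta)\rceil$ steps of

$$f\leftarrow f-\chi_0^{-1}Z_0(A_0f-h).$$

By (14), each step multiplies $\|A_0^{1/2}(f-\hat f)\|_K$ by at most $1-1/\chi_0$. Since $\gamma\le3$, (13) shows that the output satisfies $\|f-\hat f\|_\lambda\le\eta\|\hat f\|_\lambda$. Moreover $\|f_\lambda^*\|_\lambda^2=\langle f_\rho,f_\lambda^*\rangle_\rho$, so $\|f_\lambda^*\|_\lambda\le\|f_\rho\|_\rho$. Therefore

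$$\|f-f_\lambda^*\|_\lambda\le\eta\|f_\rho\|_\rho+2\|\hat f-f_\lambda^*\|_\lambda. \tag{15}$$

*The sample error.* The vector $\zeta=A_0(\hat f-f_\lambda^*)$ is the average of the independent centered vectors $(y_i-f_\lambda^*(x_i))K_{x_i}-\lambda f_\lambda^*$. By (3),

$$\mathbb E\|(L_K+\lambda I)^{-1/2}\zeta\|_K^2\le N(\lambda)\mathscr E/n_0 .$$

On the event (13), $\|\hat f-f^*_\lambda\|_\lambda\le2\|(L_K+\lambda I)^{-1/2}\zeta\|_K$. By Markov's inequality, outside a further event of probability at most $\delta/2$,

$$\|\hat f-f_\lambda^*\|_\lambda^2\le\frac{8N(\lambda)\mathscr E}{\delta n}. \tag{16}$$

Together with (15), this is the asserted error bound.

*The cost.* By (12), $J+2\le C\ell$. Hence $n_j\le C\ell^3N_j$ for $j\ge1$, and $n_0\le n+C\ell^3N_0$. The Gram matrix costs at most $n_J^2\le C\ell^6\Psi$. There are at most $C\ell^2$ steps, each of cost $n_0+\sum_j2^jn_j\le2n+C\ell^4\Psi$. □

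## 6 Comparison with Batch and Online Learning Results

For batch learning from $n$ examples, the rate $n^{-2r/(2r+s)}$ is classical [Caponnetto and De Vito 2007; Steinwart, Hush, and Scovel 2009; Fischer and Steinwart 2020]. On $\mathscr P(s,r,\sigma)$, the standard argument leading to (16), used with $\beta=1/2$, bounds the squared error of the batch solution by a constant times

$$(\sigma^2/n)^{2r/(2r+s)}+(n^{-1}\log n)^{2r/s}.$$

Lemma B.2 shows that only the logarithm could be improved.

*Remark 6.1.* Let $\sigma=0$ and $s<1/2$. By Theorem B, reaching this accuracy costs $n^{2/(1+2s)}$ operations, up to logarithms. That is the work of $n^{(1-2s)/(1+2s)}$ passes over the sample.

The analysis of (1) and its unregularized form was sharpened in [Ying and Pontil 2008; Tarrès and Yao 2014]. With averaging, [Dieuleveut and Bach 2016] obtains the noisy batch rate when $2r+s\ge1$, and $t^{-2r}$ otherwise. In the latter range [Pillaud-Vivien, Rudi, and Bach 2018] recovers the batch rate with many passes, though the error in terms of cost remains $t^{-2r}$.

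Momentum improves on this under various assumptions on the gradient noise [Jain et al. 2018; Zhang et al. 2024]. Closest to our exponents is [Yarotsky 2025]. Under a model for fourth moments, it multiplies the exponent $2r$ by a factor of up to $\min\{2,1/s\}$. The threshold $s=1/2$ thus already appears there, for a particular family of methods.

*Remark 6.2.* Gradient methods with predetermined coefficients cannot attain the rate of Theorem B when its third term dominates. Consider the one point problem with $K(x,x)=\mu\le1$ and $y=\mu^r$. Their error on it is $\mu^r|P(\mu)|$, for a polynomial $P$ of degree at most $t$ with $P(0)=1$. The supremum over $\mu$ is at least $ct^{-2r}$ [Nemirovski and Polyak 1984]. Their squared error is therefore at least $ct^{-4r}$, and $4r<r(2+1/s)$ for $s<1/2$.

Preconditioning by a subsample is the basis of [Ma and Belkin 2017; Rudi, Carratino, and Rosasco 2017]. Recursive preconditioning for decaying spectra is developed in [Dereziński and Sidford 2025]. Section 5 draws on these ideas and balances the levels for our measure of cost.

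Earlier lower bounds concern other resources. [Cesa-Bianchi, Mansour, and Shamir 2015] counts entries of the Gram matrix, while one of our operations may combine all of them. [Sharan, Sidford, and Valiant 2019] and [Preprint 2026] restrict memory. [Nemirovski and Yudin 1983] and [Braverman et al. 2020] count matrix-vector products.

The last paper is the closest predecessor of Theorem C. It shows that order $d$ products are needed at condition number $d^2$. From it we take the plan of reducing to the extreme eigenvalue of a random matrix at a hard spectral edge. Its proof uses the fact that a Wishart matrix leaves a smaller Wishart matrix after each product. Scalar measurements destroy that structure, and Lemma 4.1 replaces it. For other problems with scalar measurements see [Needell, Swartworth, and Woodruff 2022]. We know of no earlier separation of online from batch kernel learning that allows both arbitrary adaptivity and unlimited memory.

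## 7 Adaline and Linear Prediction

All our hard problems use the linear kernel, for which (1) with $\lambda=0$ is the Adaline rule without offset. The lower bounds therefore apply to every modification of that rule which handles the inputs through linear combinations and inner products. Methods that read individual coordinates of the inputs fall outside Definition 2.1.

Theorem C also applies to a fixed sample.

**Corollary 7.1.** *Let $n\lambda\le1$. Suppose an algorithm uses $q$ inner products and, for every sample of size $n$ with $K(x_i,x_i)\le1$ and Gram matrix $\mathbf K$, finds with probability at least $1/2$ a vector $a$ with $\|(\mathbf K+n\lambda I)a-y\|\le\|y\|/2$. Then*

$$q+n\ge c\min\{n^2,\sqrt{n/\lambda}\}.$$

*Proof.* Take $d=n$, $\alpha=n\lambda$ and $y=-B$. If $\alpha I\le A\le I$, then $A-\alpha I$ is a Gram matrix with diagonal at most $1$. Apply Theorem C. □

Accelerated incremental methods use $n+\sqrt{n/\lambda}$ inner products, up to logarithms [Shalev-Shwartz and Zhang 2016]. They are thus optimal for ridge regression in this model until it becomes cheaper to read $\mathbf K$. The matching bound of [Arjevani and Shamir 2016] concerns oblivious methods. That of [Woodworth and Srebro 2016] uses summands which are not losses of linear predictors, as it must, since the gradient of such a loss discloses the example.

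Finally, the third term of Theorem B persists if the output is not required to be a kernel expansion.

**Proposition 7.2.** *Let an algorithm of cost $t$ output any rule that predicts at a new input $x$ from at most $q$ adaptively chosen values $f(x)$ of kernel expansions over its examples. On some problem in $\mathscr P(s,r,0)$, with probability greater than $1/4$, the rule has mean squared error at least $c(t+q^2)^{-r(2+1/s)}$. Here $c$ depends only on $r$ and $s$.*

*Proof.* Use $P(A,B)$ with $d=\lceil C(\sqrt t+q)\rceil$ for some $C\ge100$, and with $\mu=d^{-1/s}$, $\alpha=d^{-2}$, $\tau=(\alpha\mu)^r$. Suppose that on all these problems the error is at most $\tau^2/100$ with probability at least $3/4$.

Simulate the learner as in Lemma 3.2, draw one more $g$, and run the rule. Its questions have the form $\langle g,Aw_l\rangle$ with $w_l$ known. We answer them by measuring the whole vectors $Aw_l$. Let $\Pi$ be the projection onto their span.

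By successive conditioning, the coordinates of $g$ in an adaptively chosen orthonormal basis are again uniform on the sphere. Hence $\mathbb E\|\Pi g\|^2\le q$. Also, given the answers, $(I-\Pi)g$ is uniform on a sphere in the range of $I-\Pi$. The conditional mean squared error is therefore at least

$$\tau^2\|(I-\Pi)B\|^2\,\|(I-\Pi)g\|^2/d .$$

For a successful rule, Markov's inequality shows that this exceeds $\tau^2/8$ with probability at most $0.08$. Likewise $\|\Pi g\|^2>d/2$ with probability at most $0.02$. Outside these two events, $\|(I-\Pi)B\|\le1/2$.

Return a combination $w$ of the $w_l$ with $Aw=-\Pi B$. This halves the gradient with probability at least $0.75\cdot0.9>1/2$, using at most $t+qd$ measurements. For large $C$ this contradicts Theorem C. □

## Appendix A: Some Estimates for Random Matrices

**Lemma A.1.** *Let $m=k(k+1)/2$ and $m\mu\le1/2$. Let a symmetric $k\times k$ matrix have the density (7), and define $\omega$ and $H$ as in Section 4, for either sign. Then*

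$$\mathbb E\,\omega\le m,\qquad \mathbb E\,\omega^2\le4m/\mu,\qquad \mathbb EH\le m,\qquad \mathbb E[\omega H]\le m^2/2 .$$

*Proof.* By symmetry take the sign $+$. Let $\mathbb E_0$ refer to the uniform distribution on the symmetric matrices of operator norm at most $1$. By Weyl's integration formula, the eigenvalues $1>\xi_1>\dots>\xi_k>-1$ then have density proportional to $\prod_{i<l}(\xi_i-\xi_l)$.

Substitute $1+\xi_i=(1+\xi_1)x_i$ for $i\ge2$. The density becomes proportional to $(1+\xi_1)^{m-1}Q(x)$, where

$$Q(x)=\prod_{i\ge2}(1-x_i)\prod_{2\le i<l}(x_i-x_l),\qquad 1>x_2>\dots>x_k>0 .$$

So $\xi_1$ is independent of $x$, and its density is $\frac m2\big(\frac{1+\xi_1}2\big)^{m-1}\le\frac m2$.

For $k\ge2$, the vector field $Q(x)\,x$ has no flux through the boundary of this simplex. Indeed it is tangent to the face $x_k=0$, and $Q$ vanishes on the other faces. Its divergence is

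$$\Big(k-1+\binom{k-1}2-\sum_{i\ge2}\frac{x_i}{1-x_i}\Big)Q(x).$$

Hence

$$\mathbb E_0\sum_{i\ge2}\frac1{1-x_i}=2(k-1)+\binom{k-1}2=m-1 .$$

Since $1-\xi_i\ge2(1-x_i)$, we get $\mathbb E_0[H\mid\xi_1]\le m/2$. This also holds for $k=1$, where $H=0$.

Under the uniform distribution, each factor in (7) differs from $1$ with probability at most $m\mu/2$. The normalizing constant is therefore at least $1/2$, and $\mathbb EF\le2\,\mathbb E_0[\psi(\xi_1)F]$ for every $F\ge0$. The four bounds now follow from $\psi\le1$, $\int|\psi'|=1$ and $\int_{-1}^1(\psi')^2/\psi=4/\mu$. □

## Appendix B: Two Sampling Lemmas

Both lemmas are standard. For the first we use Bernstein's inequality in the form of [Theorem 7.7.1, Tropp 2015]. Let $X_i$ be independent centered self-adjoint matrices with $\|X_i\|\le R$ and $\sum\mathbb EX_i^2\le\Sigma$, and put $v=\|\Sigma\|$. Then for $u\ge\sqrt v+R/3$,

$$\mathbf{Prob}\Big\{\Big\|\sum X_i\Big\|>u\Big\}\le\frac{8\operatorname{tr}\Sigma}{v}\exp\Big(-\frac{u^2/2}{v+Ru/3}\Big).$$

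It extends to Hilbert–Schmidt operators on a separable space by finite dimensional compression; see [Minsker 2017].

**Lemma B.1.** *Suppose the left side of (3) is at most $\bar N$ almost surely, where $\bar N\ge1$. Let $\beta,\delta\in(0,1]$ and $n\ge3\beta^{-2}\bar N\log(16\bar N/\delta)$. Then with probability at least $1-\delta$,*

$$(1-\beta)(L_K+\mu I)\le\frac1n\sum_{i\le n}K_{x_i}\otimes K_{x_i}+\mu I\le(1+\beta)(L_K+\mu I).$$

*Proof.* Put $\varphi_i=(L_K+\mu I)^{-1/2}K_{x_i}$, $G=\mathbb E[\varphi_i\otimes\varphi_i]$ and $X_i=\varphi_i\otimes\varphi_i-G$. Then $G\le I$, $\operatorname{tr}G\le\bar N$, $\|X_i\|\le\bar N$ and $\mathbb EX_i^2\le\bar NG$. Raise the top eigenvalue of $G$ to $1$ to get $G'$, which has trace at most $2\bar N$. Apply the inequality with $\Sigma=n\bar NG'$ and $u=n\beta$. The failure probability is at most $16\bar N\exp\big(-3n\beta^2/(8\bar N)\big)\le\delta$. □

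The second lemma is Assouad's argument. Let $d\le N(\mu)$ and $\theta\in\{\pm1\}^d$. Use the linear kernel on the ball of radius $\sqrt{\mu d}$. Draw $i$ uniformly from $\{1,\dots,d\}$ and set

$$x=\sqrt{\mu d}\,e_i,\qquad y=\tau\theta_i+\sigma\zeta ,$$

with $\zeta$ standard normal. Here $L_K=\mu I$, so the problem has capacity $N$ by (5). Also $C_K^2=\mu d$, $\sigma_\rho=\sigma$ and $\|L_K^{-r}f_\rho\|_\rho=\tau\mu^{-r}$.

**Lemma B.2.** *Suppose $100t\le d\max\{1,\sigma^2/\tau^2\}$. For every estimator $f$ based on $t$ examples there is a $\theta$ such that, with probability greater than $1/4$,*

$$\|f-bf_\rho\|_\rho^2\ge b^2\tau^2/4\qquad\text{for all }b>0 .$$

*Proof.* Changing the sign of $\theta_i$ changes the law of the sample by at most $t/d$ in total variation. By Pinsker's inequality the change is also at most $\sqrt{t\tau^2/(d\sigma^2)}$. One of these bounds is at most $1/10$. So for uniform $\theta$, each event $\theta_if(\sqrt{\mu d}\,e_i)\le0$ has probability at least $9/20$.

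Let $F$ be the fraction of indices $i$ for which this event occurs. Then $9/20\le\mathbb EF\le\frac14+\frac34\mathbf{Prob}\{F\ge\frac14\}$. Hence $\mathbf{Prob}\{F\ge\frac14\}\ge\frac4{15}>\frac14$, and the same holds for some fixed $\theta$. Finally, $\|f-bf_\rho\|_\rho^2\ge b^2\tau^2F$. □
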